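# Sharp minimax regret for expert advice with fading memory and many experts

Claude

*Autonomous unpublished manuscript*

A forecaster that discounts old losses should be accurate whenever it is assessed. The regret bound of temporal expert advice is tuned to one assessment time and one form of discounting. Here we determine, with its leading constant, the smallest regret that can be guaranteed at all times up to a known horizon, as the number of experts tends to infinity. The result holds for known nonincreasing discount kernels that are localized near one time scale. These include exponential discounting, sliding windows, hyperbolic discounting, and every power law with fixed exponent other than 1/2. The answer is a version of the classical bound with two learning rates, one paying for the unknown expert and the other for the unknown time. The upper bound holds for every bounded convex loss, and the matching lower bound holds for linear loss.

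---

When the source of a time series changes, recent errors say more about an expert than old ones. Morino et al.[1] used this observation in their temporal expert advice (TEA) algorithm. After normalization, TEA gives a loss of age $j$ the coefficient $\beta_j=\rho^j$. For $N$ experts and losses in $[0,1]$, their main theorem bounds the regret at time $T$ by $\sigma\sqrt{(\ln N)/2}$, where $\sigma^2=\sum_{j<T}\beta_j^2$. The learning rate is tuned to that time, and no lower bound is given. The bound for general coefficients in Ref. 2, Section 2.11, also concerns one time chosen in advance.

Bounds valid at all times are known for exponential discounting[3] and for general kernels[4,5], but they do not identify the optimal constant. For slowly decaying kernels, they can also miss the order of growth. We identify both for a broad class of kernels. For example, if $\beta_j=(j+1)^{-\alpha}$ with $1/2<\alpha<1$, $N\to\infty$ and $\ln N=o(\ln T)$, the minimax regret over all times up to $T$ is

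$$
(1+o(1))\left(\frac1\alpha\int_0^\infty\ln\cosh(x^{-\alpha})\,dx\right)^{\alpha}(\ln T)^{1-\alpha}.
$$

## Results

**The proposed method: expert advice with two learning rates.** At round $k$, the forecaster chooses a probability vector $w_k$ and averages the experts' predictions with these weights. It then observes their losses $\ell_k\in[0,1]^N$. Other bounded ranges follow by rescaling. For a kernel $1=\beta_0\ge\beta_1\ge\cdots\ge0$, put

$$
r_{i,k}=\langle w_k,\ell_k\rangle-\ell_{i,k},\qquad
R_t=\max_i\sum_{k=1}^t\beta_{t-k}r_{i,k},\qquad
V=\inf_{\text{strategies}}\ \sup_{\ell_1,\dots,\ell_T}\ \max_{t\le T}R_t. \tag{1}
$$

For a convex loss, the discounted regret is at most $R_t$. For linear loss it equals $R_t$. We set $\beta_j=0$ for $j\ge T$ and write

$$
\Lambda=\ln N,\qquad S=\sum_j\beta_j,\qquad \sigma^2=\sum_j\beta_j^2 .
$$

For two rates $0<\theta\le\eta$, the cost of a round with coefficient $x\ge0$ will be

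$$
\Psi_{\theta,\eta}(x)=\frac1\theta\ln\sup E\left[e^{\theta xa}\left(1-p+pe^{-\eta x}\right)^{\theta/\eta}\right]. \tag{2}
$$

The supremum is over finitely supported random pairs $(a,p)\in[0,1]^2$ with $Ea\le Ep$.

Our basic procedure runs on a *frame* of $d$ rounds, numbered from 1. It has a parameter $0<\delta\le1$ and receives a reference probability vector $w^0_k$ before each round. It consists of three steps.

The first step fixes finitely many *tests*. Test $q$ has coefficients $c_k\ge0$, rates $\theta\le\eta$, and a prior mass $\pi_q$. The total mass is at most a number $\pi\le1$.

The second step assigns each test the score

$$
Z_{q,t}=\left(\frac1N\sum_i\exp\Big(\eta\sum_{k\le t}c_kr_{i,k}\Big)\right)^{\theta/\eta}\exp\Big(-\theta\sum_{k\le t}\Psi_{\theta,\eta}(c_k)\Big).
$$

With $s=\sqrt{\delta/d}$ and $Y_t=\sum_{k\le t}\langle w_k-w_k^0,\ell_k\rangle$, the scores are combined into

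$$
W_t=e^{sY_t}+e^{-t/d}\sum_q\pi_qZ_{q,t}^{1/(1+\delta)}. \tag{3}
$$

The third step chooses $w_t$ to minimize the maximum of $W_t$ over $\ell_t\in[0,1]^N$.

The full method uses this procedure twice, with the first run supplying the reference for the second. Its parameters are specified in the proof.

**Upper bound of the regret and its optimality.** Define

$$
G(\Lambda,L)=\inf_{0<\theta\le\eta}\left\{\frac{\Lambda}{\eta}+\frac{L}{\theta}+\sum_j\Psi_{\theta,\eta}(\beta_j)\right\}. \tag{4}
$$

We consider sequences of problems with $N\to\infty$, in which the horizon and the kernel may vary with $N$. For a positive integer $\tau$, which plays the role of a memory length, put

$$
L=\ln^+\frac{S}{\sigma\sqrt\tau},\qquad H=\Lambda+L, \tag{5}
$$

where $\ln^+x=\max(0,\ln x)$. We call the sequence *localized at* $\tau$ if there are integers $1\le g\le\tau\le n$ such that

$$
\ln\frac ng=o(H),\qquad
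\sum_{0\le j<g-1}\beta_j\omega_j+\sum_{j\ge0}\beta_{n+j}\,\omega_j=o(\sigma),\qquad
\omega_j=\sqrt{\frac{H+\ln^+\frac{n}{j+1}}{j+1}}. \tag{6}
$$

Thus ages far from $\tau$ contribute little to the fluctuations. They may still carry almost all of the total mass $S$, and $L$ measures this effect. We verify Eq. (6) for the standard kernels in the examples below.

**Theorem.** *For every sequence of problems with $N\to\infty$ that is localized at $\tau$,*

$$
V=(1+o(1))\,G(\ln N,L). \tag{7}
$$

*Moreover,*

$$
G(\ln N,L)\le\frac{\sigma}{\sqrt2}\left(\sqrt{\ln N+L}+\sqrt L\right). \tag{8}
$$

*The two sides of Eq. (8) are asymptotically equal if the kernel is diffuse, meaning that $\sum_{j<J}\beta_j^2=o(\sigma^2)$ for some $J$ with $H=o(J)$.*

At $L=0$, the right side of Eq. (8) is the TEA bound. To describe this case more precisely, let

$$
\psi(y)=\max_{0\le p\le1}\{yp+\ln(1-p+pe^{-y})\},\qquad
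F(\Lambda)=\inf_{\eta>0}\frac{\Lambda+\sum_j\psi(\eta\beta_j)}{\eta}.
$$

The following facts are proved in Methods.

**Lemma.**

(a) *We have $0\le\psi(\eta x)/\eta\le\Psi_{\theta,\eta}(x)\le x$. Also $\Psi_{\theta,\eta}(x)\ge\theta^{-1}\ln\cosh(\theta x)$, with equality when $\theta=\eta$.*

(b) *We have $G(\Lambda,L)\ge F(H)\ge\frac12\sum_j\beta_ju_j$ whenever $u_j\in[0,1]$ and $\sum_ju_j^2\le H$. In particular, $G(\Lambda,L)\ge\sigma/2$ if $H\ge1$.*

(c) *If $L=o(\Lambda)$, then $G(\Lambda,L)\sim F(\Lambda)$. Changing $L$ by $o(H)$ changes $G$ by a factor $1+o(1)$.*

Since $\Psi\ge0$, multiplying either or both arguments of $G$ by $c\ge1$ multiplies $G$ by at most $c$. Below, $C$ denotes a universal constant whose value may change.

**Proof of the upper bound.** We first analyze one frame, then intervals, and finally the kernel.

*One frame.* We show that $W_t\le W_{t-1}$. Fix the past and a finitely supported distribution of $\ell=\ell_t$. Let $w$ minimize $\langle w,E\ell\rangle$.

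For a given test, put $\xi_q=Z_{q,t}/Z_{q,t-1}$, and let $v$ be the probability vector with $v_i\propto\exp(\eta\sum_{k<t}c_kr_{i,k})$. Set $a=\langle w,\ell\rangle$ and $p=\langle v,\ell\rangle$, so that $Ea\le Ep$. Convexity gives

$$
\sum_iv_ie^{-\eta c_t\ell_i}\le1-p+pe^{-\eta c_t}.
$$

Hence $E\xi_q\le1$ by Eq. (2).

Let $y=\langle w-w_t^0,\ell\rangle\in[-1,1]$ and $\tilde y=y-Ey$. Since $Ey\le0$, we have $y\le\tilde y$. If $\mu_0$ and $\mu_q$ are the shares of the terms of Eq. (3) in $W_{t-1}$, then

$$
\ln\frac{W_t}{W_{t-1}}\le s\tilde y+\ln\Big(\mu_0+e^{-1/d}\sum_q\mu_q\,\xi_q^{1/(1+\delta)}e^{-s\tilde y}\Big).
$$

Hölder's inequality and Hoeffding's lemma give

$$
E\left[\xi_q^{1/(1+\delta)}e^{-s\tilde y}\right]\le\exp\frac{s^2(1+\delta)}{2\delta}\le e^{1/d}.
$$

By Jensen's inequality, $E\ln(W_t/W_{t-1})\le0$.

The function $\ln W_t$ is convex in $w$, being the logarithm of a sum of exponentials of affine functions. The minimax theorem therefore gives one $w$ for which $W_t\le W_{t-1}$ for every $\ell$. Thus the procedure keeps $W_t\le1+\pi$. Applying this to each term of Eq. (3) yields

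$$
Y_t\le\pi\sqrt{d/\delta} \tag{9}
$$

and, for every test, expert and time in the frame,

$$
\sum_{k\le t}c_kr_{i,k}\le\frac\Lambda\eta+\frac{(1+\delta)(\ln(1/\pi_q)+2)}{\theta}+\sum_k\Psi_{\theta,\eta}(c_k). \tag{10}
$$

*Interval tests.* For each dyadic subinterval of the frame, of length $h$, include its indicator as a test with mass $\pi h^2/(4d^2)$. These masses sum to at most $\pi/2$. For such a test take $\theta=\eta$, use $\Psi_{\eta,\eta}(1)\le\eta/2$, and optimize $\eta$ in Eq. (10).

Any subinterval $I$ of length $h$ is a disjoint union of dyadic intervals, at most two of each length. Summing their bounds gives

$$
\sum_{k\in I}r_{i,k}\le C\sqrt{h\left(\Lambda+\ln(1/\pi)+\ln(d/h)\right)}. \tag{11}
$$

*The reference.* Put $m=S^2/\sigma^2$. Run the procedure on consecutive frames of length $M=\lceil mH^2\rceil$, with $\pi=\delta=1$, interval tests only, and an arbitrary reference. Its output will be the reference for the main run.

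We have $\ln^+(M/n)\le CH$. An interval of length $h\ge n$ consists of at most two partial frames and at most $h/M$ full frames. By Eq. (11), the reference has regret at most

$$
C\sqrt{hH}+\frac{Ch}{\sqrt{mH}} \tag{12}
$$

on that interval.

*The main run.* Fix $\delta\in(0,1)$, and put $\nu=\lceil1/\delta\rceil$ and $\pi=e^{-L}/H$. Use frames of length $\nu n$, padded with zero losses outside $[1,T]$.

Include the interval tests. In addition, for each multiple $t'$ of $g$, include a *main test* with coefficients $\beta_{t'-k}$ on $t'-n<k\le t'$, restricted to the frame. At most $(\nu+2)n/g$ main tests meet a frame, and we divide the mass $\pi/2$ equally among them. Their rates are chosen to approach the infimum defining $G(\Lambda,L')$, where

$$
L'=(1+\delta)\left(L+\ln H+\ln\frac{2(\nu+2)n}{g}+2\right)=(1+\delta)L+o(H).
$$

By Eq. (10), each main test has regret at most $G(\Lambda,L')+o(\sigma)$ in each frame.

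Now take any interval $I$ of length $h$. On its partial frames use Eq. (11). On the union of its full frames use Eqs. (9) and (12). The excess loss over the reference is at most

$$
\frac{h}{\nu n}\,\pi\sqrt{\frac{\nu n}{\delta}}\le\frac{h\pi}{\sqrt n}\le\frac{h}{H\sqrt m},
$$

because $e^L\ge\sqrt{m/\tau}$ and $n\ge\tau$. The sequence $\omega_j$ is nonincreasing, so $\sum_{j<h}\omega_j\ge\sqrt{h(H+\ln^+(n/h))}$. For large $N$ we obtain

$$
\sum_{k\in I}r_{i,k}\le C\sum_{j<h}\left(\omega_j+\frac1{\sqrt{mH}}\right). \tag{13}
$$

*Decomposition of the kernel.* Fix $t\le T$. Round it up to a multiple $t'$ of $g$, and put $f=t'-t\le g-1$. With $\Delta_h=\beta_{h-1}-\beta_h\ge0$, we have, for every age $j\ge0$,

$$
\beta_j=\beta_{j+f}\mathbf 1\{j+f<n\}
+\sum_{h\ge1}\Delta_h\mathbf 1\{h-f\le j<h\}
+\sum_{h>n}\Delta_h\mathbf 1\{n-f\le j<h-f\}.
$$

The two sums are nonnegative combinations of intervals, of lengths at most $\min(h,f)$ and $h-n$ respectively. Apply Eq. (13) and exchange the order of summation. Their contribution to the regret is at most

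$$
C\left(\sum_{j<g-1}\beta_j\omega_j+\sum_{j\ge0}\beta_{n+j}\omega_j+\frac{S}{\sqrt{mH}}\right)=o(\sigma).
$$

The first term of the decomposition is the main test for $t'$, stopped at time $t$. It meets at most two frames.

Finally, run $\nu$ copies with frame boundaries shifted by $0,n,\dots,(\nu-1)n$, and average their weight vectors. The main test for $t'$ meets two frames in at most one copy. Since $r_{i,k}$ is affine in $w_k$,

$$
\max_{t\le T}R_t\le(1+\delta)G(\Lambda,L')+o(\sigma)\le\left((1+\delta)^2+o(1)\right)G(\Lambda,L).
$$

The last step uses parts (b) and (c) of the Lemma. Letting $\delta\to0$ proves the upper bound in Eq. (7). (Proof end)

**Optimization of the upper bound.** For $\theta<\eta$, define $\theta'$ by $1/\theta=1/\theta'+1/\eta$. In Eq. (2), let $z$ be a Bernoulli variable with conditional mean $p$. Hölder's inequality and Hoeffding's lemma give

$$
\Psi_{\theta,\eta}(x)\le\sup\left\{\frac{\ln Ee^{\theta'xa}}{\theta'}+\frac{\ln Ee^{-\eta xz}}{\eta}\right\}\le\frac{(\theta'+\eta)x^2}{8}.
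$$

Therefore $G\le H/\eta+L/\theta'+(\eta+\theta')\sigma^2/8$. Optimizing $\eta$ and $\theta'$ separately proves Eq. (8).

We also need a dual form of $G$. An *experiment* consists of a finite set $\mathcal C$, a function $a:\mathcal C\to[0,1]$, and distributions $Q\ll P$ of $(c,z)\in\mathcal C\times\{0,1\}$ with $E_P[a(c)-z]=0$. Its gain is $\gamma=E_Q[a(c)-z]$. Let $D$ be the relative entropy of $Q$ with respect to $P$, and let $D'$ be that of their $c$-marginals.

In Eq. (2) we may assume $Ea=Ep$, since raising $a$ raises the objective. Apply the Gibbs variational formula first to $z$ given $c$, and then to $c$. This gives

$$
\Psi_{\theta,\eta}(x)=\sup_{\text{experiments}}\left\{x\gamma-\frac{D'}\theta-\frac{D-D'}\eta\right\}.
$$

The attainable triples $(\gamma,D',D)$ form a convex set. Indeed, two experiments can be placed on disjoint sets and mixed with the same weights under $P$ and $Q$. The set also contains $(0,0,0)$. For $L>0$, Lagrange duality with multipliers $1/\theta-1/\eta$ and $1/\eta$ therefore gives

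$$
G(\Lambda,L)=\sup\left\{\sum_j\beta_j\gamma_j:\ \sum_jD_j'\le L,\ \sum_jD_j\le H\right\}, \tag{14}
$$

with one experiment for each age. A zero second multiplier is reached as $\eta\to\infty$. For $L=0$, weak duality still gives "$\ge$".

Suppose now that the kernel is diffuse. Under $P$, let $c$ and $z$ be fair bits with $E_P[(2c-1)(1-2z)]=\sqrt{L/H}$. Take $a(c)=c$ and $dQ/dP=1+u(1-2z)$. As $u\to0$,

$$
\gamma=\frac u2\left(1+\sqrt{L/H}\right),\qquad D=(1+o(1))\frac{u^2}2,\qquad D'=(1+o(1))\frac{u^2L}{2H}.
$$

Use $u_j=(1-\delta)\beta_j\sqrt{2H}/\sigma$ for $j\ge J$, and $u_j=0$ otherwise. Since $\beta_j\le\sigma/\sqrt{j+1}$, we have $\max_ju_j\to0$. These experiments are eventually feasible in Eq. (14), and their total gain is $1-\delta-o(1)$ times the right side of Eq. (8). This proves the last assertion of the Theorem.

**Proof of the lower bound.** Fix a small $\delta>0$ and write $G=G(\Lambda,L)$. By passing to subsequences, we may assume that $L/H$ converges.

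*Case 1: $L/H\to0$.* Here $G\sim F(\Lambda)$, and a classical change of measure at the single time $T$ suffices. Let $\mathrm{kl}$ denote binary relative entropy. It is jointly convex, and $\psi(y)=\sup_{p,p'}\{y(p-p')-\mathrm{kl}(p'\|p)\}$. By duality, we can choose $p_j,p'_j$ with

$$
\sum_j\mathrm{kl}(p_j'\|p_j)\le(1-\delta)\Lambda,\qquad \sum_j\beta_j(p_j-p_j')\ge(1-2\delta)F(\Lambda).
$$

Replace $p_j$ by $(1-\delta)p_j+\delta p_j'$. This bounds each likelihood ratio by $1/\delta$, does not increase the entropy, and multiplies the second sum by $1-\delta$.

Give all experts independent Bernoulli$(p_j)$ losses at round $T-j$. Then $V\ge E\max_iX_i$, where $X_i=\sum_j\beta_j(p_j-\ell_{i,T-j})$. Let $P$ be the distribution of one expert's losses, and let $Q$ be the corresponding distribution with means $p'_j$. By Eq. (18) in Methods, the event $A=\{dQ/dP\le N^{1-\delta/2}\}$ has $Q(A)\to1$.

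Mark each expert independently with probability $N^{-1+\delta/2}\mathbf 1_A\,dQ/dP$, evaluated at its losses. Some expert is marked with probability tending to one, and the first marked expert has distribution $Q(\cdot\mid A)$. If none is marked, select expert 1. Under both $P$ and $Q$, the standard deviation of $X_i$ is at most $\sigma$. The Cauchy–Schwarz inequality now gives

$$
V\ge(1-3\delta-o(1))F(\Lambda)-o(\sigma)=(1-3\delta-o(1))G.
$$

*Case 2: $L/H$ has a positive limit.* Now $L\to\infty$, $\ln(n/g)=o(L)$ and $S=\sigma\sqrt\tau\,e^L$. Also $T\ge S^2/\sigma^2=\tau e^{2L}$, so $T/n\to\infty$. We hide both the successful expert and the time of its success.

*Choice of experiments.* By Eq. (14), choose experiments with

$$
\sum_jD_j'\le(1-\delta)L,\qquad\sum_jD_j\le(1-\delta)H,\qquad\sum_j\beta_j\gamma_j\ge(1-2\delta)G.
$$

Replace $P_j$ by $(1-\delta)P_j+\delta Q_j$. Neither entropy increases, and now $dQ_j/dP_j\le1/\delta$ and $|E_{P_j}[a-z]|\le\delta$. Define

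$$
\gamma_j^a=E_{Q_j}a-E_{P_j}a,\qquad\gamma_j^z=E_{Q_j}z-E_{P_j}z,
$$

so that $\gamma_j^a-\gamma_j^z=(1-\delta)\gamma_j$.

Let $u_j$ be the total variation distance between $P_j$ and $Q_j$. It bounds both $|\gamma_j^a|$ and $|\gamma_j^z|$. Pinsker's inequality gives $\sum_ju_j^2\le H$, so $\sum_j\beta_ju_j\le2G$ by the Lemma.

A nonnegative nonincreasing sequence satisfies $\|x\|_2\le\sum_jx_j/\sqrt{j+1}$. Hence Eq. (6) and the Cauchy–Schwarz inequality show that ages outside $[g-1,n)$ contribute $o(\sigma)$ to $\sum_j\beta_ju_j$. Thus

$$
\sum_{j=g-1}^{n-1}\beta_j(\gamma_j^a-\gamma_j^z)\ge(1-3\delta-o(1))G. \tag{15}
$$

*The hypotheses.* Form $\nu=\lceil1/\delta\rceil$ disjoint groups of $N'=\lfloor N/\nu\rfloor$ experts. Form $B=\lfloor T/n\rfloor$ consecutive blocks of $n$ rounds. In block $b$, group $b\bmod\nu$ is *special*. The block is *active* if $bn\le(1-\delta)T$. Only the rounds $k=bn-j$ with $b$ active and $g-1\le j<n$ are used. All other losses are zero.

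Under the null distribution, at such a round we draw $c$ from $P_j$. Each special expert $i$ receives an independent raw loss $x_i\sim P_j(z\mid c)$. Every other expert receives $x_i=a(c)$. Different rounds are independent.

There is one hypothesis $(b,i)$ for each block $b\le B$ and each of its special experts $i$. Under it, the pair $(c,x_i)$ follows $Q_j$ during the used rounds of block $b$, as long as the change is *on*. All other conditional distributions are the null ones. Let $\bar Z$ be the average, over the hypotheses of the current block, of their likelihood ratios for the preceding rounds. The change is switched off permanently when $\bar Z>e^{(1-\delta/3)L}$.

We claim that, under $(b,i)$, it is switched off with probability at most $\delta+o(1)$. It suffices to examine the process without switching. Write

$$
\bar Z=Z^i/N'+Z^cU.
$$

Here $Z^i$ is the likelihood ratio of $(b,i)$, and $Z^c$ is that of the variables $c$. The process $U$ is $1/N'$ times the sum of the conditional likelihood ratios of the other special experts.

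Under $(b,i)$, the process $U$ is a nonnegative martingale starting below 1. It therefore stays below $1/\delta$ with probability at least $1-\delta$. By Eq. (18), with probability $1-o(1)$ we have $\ln Z^c\le(1-\delta/2)L$ and $\ln Z^i\le(1-\delta/2)H$ throughout the block. On these events,

$$
\bar Z\le(2\nu+1/\delta)\,e^{(1-\delta/2)L},
$$

which proves the claim.

*Weights of the hypotheses.* At a used round $k=bn-j$, give each hypothesis $(b',i)$ with $b'\ge b$ the weight $\beta_{b'n-k}/N'$ times its likelihood ratio for the past. The hypotheses of the current block have total weight $A_k=\beta_j\bar Z$. Later hypotheses have likelihood ratio 1, so their total weight is

$$
A'_k=\sum_{h=1}^{B-b}\beta_{hn+j}\ge\frac{\delta S-\sigma\sqrt{2n}}n\ge\frac{\delta S}{2n}.
$$

The first inequality uses monotonicity, together with $\sum_{l<\delta T}\beta_l\ge\delta S$ and $\sum_{l<2n}\beta_l\le\sigma\sqrt{2n}$. The second holds for large $N$.

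Since $\beta_j\le\sigma/\sqrt g$, while the change is on we have

$$
\frac{A_k}{A_k'}\le\frac{2n}{\delta g}\,e^{-\delta L/3}\le\delta \tag{16}
$$

for large $N$. The current special group returns every $\nu$ blocks, so by monotonicity it carries at most a fraction $1/\nu$ of $A_k'$. Its share of the entire weight is therefore at most $2\delta$.

*The actual losses.* Let $\bar x_i$ be the weighted average, over these hypotheses, of the conditional mean of $x_i$. It depends only on the past. Define

$$
\ell_{i,k}=\frac{x_i-\bar x_i+\max_{i'}\bar x_{i'}}{1+3\delta}.
$$

The null means differ by at most $\delta$, and by Eq. (16) each $\bar x_i$ is within $\delta$ of its null mean. Hence $\ell_{i,k}\in[0,1]$. All experts now have the same weighted mean loss, so the forecaster's choice has no effect on the weighted regret.

Let $\Gamma_k$ be $1+3\delta$ times the weighted sum, over hypotheses $(b',i)$, of the conditional mean of $r_{i,k}$. Equivalently, it is the weighted sum of the conditional means of $\bar x_i-x_i$. If the change is off, then $\Gamma_k=0$.

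If the change is on, let $v_i$ be the share of the entire weight carried by hypotheses naming expert $i$. Let $e_i$ be the shift in the mean of $x_i$ from its null value, averaged with the weights of the current block's hypotheses. Then $\bar x_i$ exceeds its null mean by $A_ke_i/(A_k+A_k')$, and so

$$
\Gamma_k=A_k\Big(\sum_iv_ie_i-\gamma_j^z\Big).
$$

We have $e_i=\gamma_j^a$ outside the special group, and $|e_i|\le u_j$ inside it. Since that group has share at most $2\delta$,

$$
\Gamma_k\ge\beta_j\bar Z\,\mathbf 1\{\text{on}\}\left(\gamma_j^a-\gamma_j^z-4\delta u_j\right). \tag{17}
$$

*Summation.* The null expectation of $\bar Z\mathbf 1\{\text{on}\}$ is the probability that the change is on, averaged over the hypotheses of the block. It lies between $1-\delta-o(1)$ and 1. By Eqs. (15) and (17), and $\sum_j\beta_ju_j\le2G$, each active block contributes at least $(1-C\delta-o(1))G$ to $\sum_kE\Gamma_k$.

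Suppose that a strategy guarantees $R_t\le R$ for all $t\le T$. Take the expected regret against expert $i$ at time $bn$ under hypothesis $(b,i)$, multiply by $1/N'$, and sum over all hypotheses. This gives

$$
(1+3\delta)BR\ge\sum_kE\Gamma_k .
$$

A fraction $1-\delta-o(1)$ of the blocks is active. Hence $R\ge(1-C\delta-o(1))G$. Letting $\delta\to0$ in both cases completes the proof of Eq. (7). (Proof end)

**Comparison between the proposed method and earlier methods.** The TEA bound[1] is obtained from $F(\Lambda)$ by replacing $\psi(y)$ with its upper bound $y^2/8$. The first example below shows that $F(\Lambda)$ is asymptotically the exact value for exponential discounting, even when the guarantee is required at every time up to $T$. The all-time bound of Chernov and Zhdanov[3] at time $T$ is $\sqrt{S\ln N}$, which is at least $\sqrt2$ times the TEA bound.

For general kernels, fixed share gives $\sqrt{S\ln(eNS)/2}$ (Ref. 4, Corollary 1). Yang, Yang and Zhang[5] decompose discounted regret into interval regrets. Combined with strongly adaptive methods[6,7], their decomposition gives $O\big(\sqrt{\ln(NT)}\sum_j\beta_j/\sqrt{j+1}\big)$. For the power law in the introduction, these two bounds have orders $T^{(1-\alpha)/2}\sqrt{\ln T}$ and $\sqrt{\ln T}$, whereas the true order is $(\ln T)^{1-\alpha}$.

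Some earlier methods need less information than ours. The method of Ref. 3 needs no horizon, and that of Ref. 5 needs no kernel. Without discounting, Cai et al. obtain $(1+o(1))\sqrt{t\ln N/2}$ at every $t$ with no horizon, as reported in Ref. 8. Our theorem gives one bound for all $t\le T$ and does not contain that result.

Several ingredients of our proof are established ideas. Tests with time-dependent coefficients are time selection functions[9], and controlling many of them through one potential follows defensive forecasting[10]. Dyadic intervals come from strongly adaptive learning[6,7]. Losing very little to a reference while competing with other experts was studied by Even-Dar et al.[11] and by Kapralov and Panigrahy[12]. Our contribution is the two-rate formula (4), together with the matching bounds.

**Examples of discount kernels.** In all examples $N\to\infty$, and we take $g=\lceil\tau e^{-\sqrt H}\rceil$ and $n=\lceil\tau e^{\sqrt H}\rceil$. We use the elementary estimate

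$$
\sum_{j+1\le h}(j+1)^{-\alpha}\omega_j\le C_\alpha h^{1/2-\alpha}\sqrt{H+\ln^+(n/h)}\qquad(0\le\alpha<1/2).
$$

*Exponential kernels, windows and slow power laws.* For $\beta_j=\rho^j$, take $\tau=\min(T,\lceil1/(1-\rho)\rceil)$. For a sliding window, take its length, capped at $T$. For $\beta_j=(j+1)^{-\alpha}$ with fixed $0\le\alpha<1/2$, take $\tau=T$. In each case $L=O(1)$.

The estimate shows that the first sum in Eq. (6) is $o(\sigma)$. The second sum vanishes, except in the exponential case with $n<T$, where it is at most $C\rho^n\sqrt{\tau H}=o(\sigma)$. Therefore

$$
V\sim F(\ln N)\le\sigma\sqrt{(\ln N)/2},
$$

however $T$, $\rho$ or the window length varies with $N$.

*Exponential discounting with a small floor.* Let $\beta_j=(1-\kappa)\rho^j+\kappa$, and suppose that $\tau=\lceil1/(1-\rho)\rceil\le T$. Assume that $H=o(\tau)$ and $\kappa^2TH=o(\tau)$. The floor adds $O(\kappa\sqrt{TH})=o(\sigma)$ to Eq. (6), and the kernel is diffuse. Hence

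$$
V\sim\frac\sigma{\sqrt2}\left(\sqrt{\ln N+L}+\sqrt L\right),\qquad L=\ln^+(S/\tau)+O(1).
$$

Such a floor leaves $\sigma$ asymptotically unchanged. It can nevertheless increase the minimax regret by an unbounded factor.

*Faster power laws.* Fix any kernel with $\beta_j=O((j+1)^{-\alpha})$ for some $\alpha>1/2$, and take $\tau=1$. Then $g=1$ and $L=\ln S+O(1)$. The second sum in Eq. (6) is $O(n^{1/2-\alpha}\sqrt H)=o(1)$. Thus, for any behavior of $T$,

$$
V\sim G(\ln N,\ln S).
$$

Suppose that $\beta_j=(j+1)^{-\alpha}$ with $1/2<\alpha<1$, and that $\ln N=o(\ln T)$. Then $H\sim L\sim(1-\alpha)\ln T$. Part (a) of the Lemma gives

$$
G\sim\inf_{\theta>0}\frac{L+\sum_j\ln\cosh(\theta\beta_j)}\theta .
$$

For $\theta$ of order $L^\alpha$, the sum is asymptotic to $\theta^{1/\alpha}I_\alpha$, where $I_\alpha=\int_0^\infty\ln\cosh(x^{-\alpha})\,dx$. Other values of $\theta$ can be ignored, because $L/\theta$ decreases and $\theta^{-1}\ln\cosh(\theta x)$ increases in $\theta$. Minimizing $L/\theta+I_\alpha\theta^{1/\alpha-1}$ gives

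$$
V\sim(I_\alpha/\alpha)^\alpha(\ln T)^{1-\alpha}.
$$

*Hyperbolic discounting.* Let $\beta_j=1/(j+1)$ and $T\ge\ln N$. Taking $\theta=\eta=H$ gives $G\le\ln H+O(1)$. Conversely, $\psi(y)\ge(1-\delta)y-\ln(1/\delta)$. Applying this to the first $\min(T,\lfloor H/\ln(1/\delta)\rfloor)$ ages gives $G\ge F(H)\ge(1-\delta)\ln H-O_\delta(1)$. Hence

$$
V\sim\ln(\ln N+\ln\ln T).
$$

## Discussion

The two terms of Eq. (8) have different origins. The first is the advantage of the best expert at the best time. The second is the forecaster's own bad luck at that time. It disappears when the time is fixed in advance, and the lower bound shows that it cannot be avoided when old losses carry enough total weight.

The result has several limits. It requires $N\to\infty$ and a known kernel and horizon. The lower bound concerns linear loss, so a particular convex loss may allow smaller regret. We do not claim that the third step of the procedure is computationally efficient.

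Finally, the kernel $(j+1)^{-1/2}$ spreads its squared mass evenly over the logarithmic time scales. Like every kernel, it is covered when $\ln T=o(\ln N)$, by taking $g=1$ and $\tau=n=T$. We have not determined its constant outside that range.

## Methods

**Standard tools.** Hoeffding's lemma[13] states that $\ln Ee^{sX}\le sEX+s^2(b-a)^2/8$ for $X\in[a,b]$ and real $s$. The Gibbs variational formula states that $\ln E_Pe^X=\sup_Q\{E_QX-D(Q\|P)\}$. The minimax theorem[14] allows the minimum and supremum to be exchanged for a function that is convex and continuous on a compact convex set in its first variable, and affine on a convex set in its second.

We also use a concentration bound. Suppose that $dQ_j/dP_j\le1/\delta$ and $\sum_jD(Q_j\|P_j)\le D$. Let $Z_k$ be the successive likelihood ratios of the product measures, in any fixed order. Then, for $x>0$,

$$
Q\Big(\max_k\ln Z_k>D+x\Big)\le\frac{C_\delta D}{x^2}. \tag{18}
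$$

Indeed, $y\ln^2y\le C_\delta(y\ln y-y+1)$ on $[0,1/\delta]$, so the variances of the increments of $\ln Z_k$ sum to at most $C_\delta D$. Their means are nonnegative and sum to at most $D$. Kolmogorov's maximal inequality gives Eq. (18).

**Proof of the Lemma.** Put $X=xa+\eta^{-1}\ln(1-p+pe^{-\eta x})$, so that $\Psi_{\theta,\eta}(x)=\sup\theta^{-1}\ln Ee^{\theta X}$. We have $X\in[-x,x]$, and $Ea\le Ep$ implies $EX\le\psi(\eta x)/\eta$. Deterministic pairs with $a=p$, together with Hoeffding's lemma, give

$$
0\le\frac{\psi(\eta x)}\eta\le\Psi_{\theta,\eta}(x)\le\min\left\{x,\ \frac{\psi(\eta x)}\eta+\frac{\theta x^2}2\right\}. \tag{19}
$$

Taking $(a,p)=(1,0)$ or $(0,1)$ with equal probabilities gives the lower bound $\theta^{-1}\ln\cosh(\theta x)$. When $\theta=\eta$, the expectation in Eq. (2) equals $Ee^{\theta x(a-z)}$, where $z$ is Bernoulli with conditional mean $p$. Since $a-z\in[-1,1]$ has nonpositive mean, this is at most $\cosh(\theta x)$. This proves (a).

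Since $L/\theta\ge L/\eta$, Eq. (19) gives $G\ge F(H)$. For $u\in[0,1]$,

$$
\psi(y)\ge\frac{yu}2-\mathrm{kl}\Big(\frac{1-u}2\,\Big\|\,\frac12\Big)\ge\frac{yu}2-u^2.
$$

Summing over ages proves (b), with $u_j=\beta_j/\sigma$ for its last assertion.

The same inequality gives $\psi(y)\ge\min(y^2,y)/16$. Also $\psi(y)/y\to1$ as $y\to\infty$. Take $\theta=\delta\eta$. In the minimum in Eq. (19), use the second entry when $\eta x\le\delta^{-1/2}$, and the first otherwise. This gives

$$
\Psi_{\delta\eta,\eta}(x)\le(1+\epsilon_\delta)\,\psi(\eta x)/\eta
$$

for all $x$ and $\eta$, where $\epsilon_\delta\to0$ as $\delta\to0$. Consequently,

$$
F(\Lambda)\le G(\Lambda,L)\le\left(1+\epsilon_\delta+\frac{L}{\delta\Lambda}\right)F(\Lambda),
$$

which proves the first assertion of (c). For the second, pass to a subsequence on which $L/H$ converges. If the limit is zero, both values of $G$ are asymptotic to $F(\Lambda)$. Otherwise, the two values of $L$ have ratio tending to one, and the scaling property stated after the Lemma applies. (Proof end)
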